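# The Accuracy of Off-Policy Q-Learning for LQR with Optimally Selected Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The off-policy Q-learning algorithm of Lopez, Alsalti and Müller computes the LQR gain of a plant with $n$ states and $m$ inputs from only $n+m$ recorded transitions. We determine its accuracy when these are the best choice among $N$ noisy transitions. For a stationary Gaussian experiment and almost every plant that the experiment stabilizes, the smallest gain error has exact order $N^{-(1/n+1/m)}$ and an explicit Weibull limit law. No other fixed function of $n+m$ transitions has a better order, except on a null set of plants. A data-based selection can reach the usual rate $N^{-1/2}$ for almost every such plant if and only if $(n-2)(m-2)\le 4$. Our rule that does so uses exhaustive search. With $s\ge n+m$ retained transitions, the exponent $1/n+1/m$ becomes $s/(mn)$.

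## I. Introduction

Direct data-based methods compute a controller from measurements without a separate identification step. For the linear quadratic regulator (LQR), a particularly economical method is the off-policy Q-learning algorithm in [1]. It records one trajectory, selects $n+m$ transitions with linearly independent state-input vectors, and performs every iteration on these transitions alone.

With exact data, the selection is irrelevant. With noisy data it determines the result, and in the linear experiments of [1] the algorithm is less accurate than least-squares identification. Sample complexity is left in [1] for future work. This leads to the question studied here. *Is the loss of accuracy caused by a poor selection, or does it remain when the best $n+m$ transitions of a long record are used?*

The closest earlier results come from regression, where a fit that interpolates a minimal set of observations is called elemental. For a scalar response and independent errors, Olive and Hawkins [2] show that the best elemental fit is within $O_P(N^{-1})$ of the true parameter. The restriction to such fits is then asymptotically harmless. More recent work selects data to control the least-squares loss [3], [4], or allows real weights on the selected data [5]. These results do not cover the present problem, in which the same unweighted samples must serve $n$ responses, the samples are dependent, and only a nonlinear function of the fit matters.

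We answer the question for stationary Gaussian data and any budget of $s\ge n+m$ transitions. There are four contributions.

First, we show that for almost every plant the best gain error has exact order $N^{-s/(mn)}$. The lower bound applies to any fixed function of the retained transitions. A nonasymptotic version shows that, for $m=n$ and $s=2n$, a small fixed accuracy can require a record of length exponential in $n$.

Second, we obtain the limit law of the best error, including its constant.

Third, we determine the slower rates of the Q-function and of the fitted model. For almost every plant, a selection that attains the rate $N^{-s/(mn)}$ for the gain must produce an inconsistent Q-function.

Finally, we show that the optimal rate of a selection computed from data is $N^{-\min\{1/2,\,s/(mn)\}}$. For the algorithm in [1], accuracy $\varepsilon$ therefore takes a record of length of order
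$$\varepsilon^{-\max\{2,\ nm/(n+m)\}}.$$

Section II collects preliminaries. Section III formulates the problem and proves the basic lemmas. Section IV analyzes the best selection, and Section V treats data-based selections. Section VI compares the results with existing ones, and Section VII concludes.

## II. Notation and Preliminaries

### A. Notation

Let $\eta=n+m$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. A matrix is Schur if its eigenvalues lie in the open unit disc. "Null" and "almost every" refer to Lebesgue measure.

A random sequence $a_N$ has *exact order* $b_N$ if both $a_N/b_N$ and $b_N/a_N$ are bounded in probability. Positive constants $c$ may change between occurrences. Unless stated otherwise, they may depend on the plant, the dimensions and the noise, but not on $N$ or $\varepsilon$.

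### B. Off-policy Q-learning

Fix $Q,R\succ0$ and let $\bar Q=\operatorname{diag}(Q,R)$. A *model* is a matrix $S=[A\ \ B]\in\mathbb R^{n\times\eta}$. Let $\mathcal S$ be the open set of stabilizable models, and let $\mathcal S^\circ$ be its subset on which $A$ is invertible. The complement of $\mathcal S^\circ$ is null.

For $S\in\mathcal S$, the optimal gain $K=\kappa(S)$ and the Riccati solution $P$ are characterized by the conditions that $F=A-BK$ is Schur and
$$P=Q+K^\top RK+F^\top PF,\qquad RK=B^\top PF. \tag{1}$$
The optimal Q-function has the matrix $\Theta=\bar Q+S^\top PS$. By the implicit function theorem, $K,F,P,\Theta$ are analytic on $\mathcal S$.

Let the columns of a nonsingular $Z\in\mathbb R^{\eta\times\eta}$ be measured state-input vectors, and let $X\in\mathbb R^{n\times\eta}$ contain their measured successor states. In matrix form, the iteration of [1] is
$$Z^\top\Theta^{i+1}Z=Z^\top\bar QZ+Y_i^\top\Theta^{i+1}Y_i,\qquad Y_i=\begin{bmatrix}I\\-K^i\end{bmatrix}X,\qquad K^{i+1}=(\Theta^{i+1}_{uu})^{-1}\Theta^{i+1}_{ux}. \tag{2}$$
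If $K^0$ stabilizes the model $XZ^{-1}$, the iterates converge to the optimal gain and Q-function of that model [1, Theorem 4 and Remark 3].

### C. Two standard tools

*Differentiation of measures* [6, Ch. 7]. For a finite Borel measure $\nu$ on $\mathbb R^d$, the limit
$$D\nu(\theta)=\lim_{\varepsilon\to0}\frac{\nu\{y:\|y-\theta\|\le\varepsilon\}}{\omega_d\varepsilon^d}$$
exists and is finite for almost every $\theta$, and $\int D\nu\le\nu(\mathbb R^d)$.

*Poisson approximation* [7, Theorem 1]. Let $W=\sum_J\mathbf 1_{E_J}$ be a finite sum. Suppose that each $J$ has a set of neighbors, including $J$, such that $E_J$ is independent of the family of events indexed by its non-neighbors. Then the total variation distance between $W$ and a Poisson variable of the same mean is at most $2(b_1+b_2)$, where
$$b_1=\sum_{J\sim J'}\mathbb P(E_J)\mathbb P(E_{J'}),\qquad b_2=\sum_{J\sim J',\,J\ne J'}\mathbb P(E_J\cap E_{J'}). \tag{3}$$
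The sums run over ordered pairs of neighbors.

## III. Q-Learning with Selected Samples

### A. Problem formulation

The data come from the plant $S_*=[A_*\ \ B_*]$ according to
$$x_{k+1}=A_*x_k+B_*u_k+\xi_k,\qquad \chi_k=x_k+w_k,\qquad u_k=-K_e\chi_k+e_k. \tag{4}$$
Here $\chi_k$ is the measured state and $K_e$ is a fixed known gain. The sequences $\xi,w,e$ are independent, centered, white and Gaussian. Their covariances satisfy $\Sigma_e\succ0$, and at least one of $\Sigma_\xi,\Sigma_w$ is positive definite. The case $\Sigma_\xi=0$ is the Gaussian version of the measurement-noise model in [1].

A plant is *admissible* if it is controllable, $A_e=A_*-B_*K_e$ is Schur, and $A_*$ has no eigenvalue on the unit circle. The first and third conditions exclude only a null set. Throughout, the plant is admissible and (4) is stationary. The optimal quantities of the plant are denoted by $K_*,F_*,P_*,\Theta_*$.

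Let $z_k=[\chi_k^\top\ u_k^\top]^\top$. The record $z_0,\dots,z_N$ contains the $N$ transitions $v_k=[z_k^\top\ \chi_{k+1}^\top]^\top$. Fix $s\ge\eta$. A *selection* is a set $J\subset\{0,\dots,N-1\}$ with $s$ elements.

---
**Algorithm 1: Q-Learning on a Selection $J$**

1. Arrange the transitions $v_k$, $k\in J$, in order of time as the columns of $V_J=\begin{bmatrix}Z_J\\X_J\end{bmatrix}$, where $Z_J\in\mathbb R^{\eta\times s}$.
2. Set $Z=Z_JZ_J^\top$ and $X=X_JZ_J^\top$.
3. Run (2) to convergence from a gain that stabilizes $S_J=XZ^{-1}=X_JZ_J^\dagger$. Return the limits $K_J$ and $\Theta_J$.
---

For $s=\eta$, the iterates are exactly those of [1]. The output $K_J=\kappa(S_J)$ is defined when $V_J$ belongs to the open set
$$\Omega=\left\{V=\begin{bmatrix}Z\\X\end{bmatrix}\in\mathbb R^{(\eta+n)\times s}:\ \operatorname{rank}Z=\eta,\ XZ^\dagger\in\mathcal S\right\}.$$
Other selections are discarded. We write $F_J,P_J$ for the matrices in (1) associated with $S_J$. Our main object is
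$$\varepsilon_N=\min_J\|K_J-K_*\|,$$
which bounds from below the error of every selection rule, including one that knows the plant.

### B. Basic results

The first lemma handles the dependence in the data. Transitions at adjacent times share a measured state. The *pattern* of $J$ records which of its successive elements are adjacent, so there are at most $2^{s-1}$ patterns. Let $\gamma_{\pi,\Lambda}$ be the law that $V_J$ would have, for pattern $\pi$, if its distinct scalar entries were independent $\mathcal N(0,\Lambda)$ variables.

**Lemma 1.** *The spectral density $\Phi$ of $z$ satisfies $\lambda I\preceq\Phi\preceq\Lambda I$ for some $0<\lambda\le\Lambda$. Moreover:*

*(i) For every selection of pattern $\pi$ and every Borel set $E$,*
$$\mathbb P(V_J\in E)\le(\Lambda/\lambda)^{s(2n+m)/2}\,\gamma_{\pi,\Lambda}(E). \tag{5}$$

*(ii) The records of two centered stationary Gaussian processes with spectral densities $\Phi_1,\Phi_2\succeq\lambda I$ have total variation distance at most $\sqrt{(N+1)\eta}\,\sup\|\Phi_1-\Phi_2\|_2/(2\lambda)$.*

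*(iii) Let $M=\lceil c_0\log N\rceil$, with $c_0$ large enough. For large $N$, setting the covariances of $z$ to zero at all lags of absolute value at least $M$ defines a Gaussian process whose record is within $1/N$ of the original in total variation. It satisfies (5) with $\lambda/2,2\Lambda$ in place of $\lambda,\Lambda$.*

*Proof.* With $q$ the forward shift, (4) gives
$$\chi=(qI-A_e)^{-1}\big(B_*e+\xi+(qI-A_*)w\big).$$
The signal $\xi+(qI-A_*)w$ is independent of $e$ and has a positive definite spectral density. The transfer matrix from these two signals to $z$ is invertible on the unit circle. This proves the bounds on $\Phi$.

Any $p$ distinct scalar entries of the process have a covariance matrix between $\lambda I$ and $\Lambda I$. Their density is therefore at most $(\Lambda/\lambda)^{p/2}$ times that of $\mathcal N(0,\Lambda I)$, which gives (i).

If the two records in (ii) have covariances $\Gamma_1,\Gamma_2$, the sum of their two relative entropies is
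$$\tfrac12\|\Gamma_1^{-1/2}(\Gamma_1-\Gamma_2)\Gamma_2^{-1/2}\|^2\le\frac{(N+1)\eta}{2\lambda^2}\sup\|\Phi_1-\Phi_2\|_2^2.$$
Pinsker's inequality gives (ii). The covariances of $z$ decay geometrically, so truncation changes $\Phi$ uniformly by an amount exponentially small in $M$. Thus (iii) follows from (ii). ∎

We call the process in (iii) the *truncated process*. A selection is *separated* if its elements are more than $M$ apart. There are $(1+O(M/N))N^s/s!$ separated selections. Two of them are *neighbors* if they contain elements at distance at most $M$.

Under the truncated process, the columns of a separated $V_J$ are independent and have the original law of $v_0$. Also, $V_J$ is independent of the data of all its non-neighbors taken together.

Next we describe the models that share an optimal gain. Such sets of models were studied in [8], and the case $G=0$ of the derivative (8) below appears in [9]. We need global coordinates and their Jacobian. Let $\mathcal F$ be the set of invertible Schur $n\times n$ matrices.

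**Lemma 2.** *The map $S\mapsto(K,F)$ is an analytic diffeomorphism from $\mathcal S^\circ$ onto $\mathbb R^{m\times n}\times\mathcal F$. Its inverse $S(K,F)$ is given by*
$$P=\sum_{j\ge0}(F^j)^\top(Q+K^\top RK)F^j,\qquad B=P^{-1}F^{-\top}K^\top R,\qquad A=F+BK, \tag{6}$$
*and has absolute Jacobian determinant*
$$\Delta(K,F)=\frac{\det(R+B^\top PB)^n}{|\det(PF)|^m}. \tag{7}$$

*Proof.* By (1), $A=(I+BR^{-1}B^\top P)F$, and the first factor is invertible. Hence $A$ is invertible exactly when $F$ is, and in that case (1) implies (6). Conversely, the matrices defined by (6) satisfy (1). This proves the first claim.

Put $G=dA-dB\,K$, so that $dF=G-B\,dK$. Differentiating (1) and using $RK=B^\top PF$ gives
$$dP-F^\top dP\,F=G^\top PF+F^\top PG,$$
$$(R+B^\top PB)\,dK=dB^\top PF+B^\top(dP\,F+PG). \tag{8}$$
In particular, $dP$ depends only on $G$. The map $(G,dB)\mapsto(G,dK)$ is thus block triangular, with absolute determinant $1/\Delta$. The maps $(dA,dB)\mapsto(G,dB)$ and $(G,dK)\mapsto(dF,dK)$ have determinant one. ∎

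Let $\Sigma_z$ be the covariance of $z_0$, let $\mathbb E[\chi_1\mid z_0]=\bar Sz_0$, and let $\Sigma_r\succ0$ be the covariance of $\chi_1-\bar Sz_0$. For $s$ independent transitions, the regression matrix $XZ^\dagger$ has the matrix $t$ density [10]
$$p(S)=\frac{\Gamma_\eta(\frac{s+n}2)\,(\det\Sigma_z)^{n/2}}{\pi^{n\eta/2}\,\Gamma_\eta(\frac s2)\,(\det\Sigma_r)^{\eta/2}}\,
\det\!\big(I+\Sigma_r^{-1}(S-\bar S)\Sigma_z(S-\bar S)^\top\big)^{-(s+n)/2},$$
where $\Gamma_\eta$ is the multivariate gamma function. It is obtained by integrating the conditional Gaussian density of $XZ^\dagger$ against the Wishart law of $ZZ^\top$. By Lemma 2, the pair $(K,F)$ then has the density
$$g(K,F)=p\big(S(K,F)\big)\,\Delta(K,F), \tag{9}$$
which is positive and continuous on $\mathbb R^{m\times n}\times\mathcal F$. We set $g=0$ elsewhere.

The roughly $N^s/s!$ selections overlap, so their outputs could be concentrated in a few clusters. The next lemma excludes this. It plays the role of the balancedness condition for subgraphs of random graphs [11].

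For an analytic $f:\mathcal S\to\mathbb R^d$, define $\Psi(V)=f(XZ^\dagger)$ on $\Omega$. For $T\subset\{1,\dots,s\}$, let $\partial_T\Psi$ be the derivative with respect to the columns of $V$ indexed by $T$.

**Lemma 3.** *(i) If $f$ is a submersion at $S^\circ$, there is a point $V^\circ\in\Omega$ with model $S^\circ$ at which $\operatorname{rank}\partial_T\Psi\ge|T|d/s$ for every $T$.*

*(ii) Let $f=\kappa$ and $d=mn$. There is an open set $\Omega^\circ\subset\Omega$, with null complement in $\Omega$, on which the model belongs to $\mathcal S^\circ$, $\Psi$ is a submersion, the derivative of $\Psi$ with respect to each column of $X$ is nonzero, and*
$$\operatorname{rank}\partial_T\Psi>|T|d/s\qquad\text{for }0<|T|<s.$$

*Proof.* For (i), let $\mathcal M$ be the set of all $V$ with $\operatorname{rank}Z=\eta$ and $X=S^\circ Z$. For (ii), let $\mathcal M=\Omega$. Both are analytic manifolds. Both $\mathcal M$ and $\Psi$ are invariant under permutations and sign changes of the columns.

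Multiplying $X$ by a number in $[0,1]$ preserves $\Omega$. In either case, the components of $\mathcal M$ therefore correspond to those of the set of full-rank $Z$. There is one component if $s>\eta$. If $s=\eta$ there are two, and a sign change exchanges them without changing any of the ranks.

Minors are analytic, so the maximal rank of $\partial_T\Psi$ on $\mathcal M$ is attained on an open subset of full measure. By symmetry, this rank is a number $r(|T|)$ that depends only on $|T|$. We have $r(0)=0$. Since $V\mapsto XZ^\dagger$ is a submersion, we also have $r(s)=d$.

Take a point at which all these maxima are attained, and let $L_j$ be the image of $\partial_{\{j\}}\Psi$ there. Then $r(|T|)=\dim\sum_{j\in T}L_j$. Adding $L_j$ to a larger subspace increases the dimension by no more than adding it to a smaller one. Hence $r$ is concave, and $r(t)\ge td/s$. This proves (i).

For (ii), choose $S\in\mathcal S^\circ$ with gain $K$, and choose $0\ne b\in\mathbb R^m$. Take $Z=[Z_1\ \ 0]$, where the first row of $Z_1^{-1}$ is $b^\top[K\ \ I]$, and take $X=SZ$. A perturbation $h$ of the first column of $X$ gives $dA=hb^\top K$ and $dB=hb^\top$. Then $G=0$, and (8) becomes
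$$dK=(R+B^\top PB)^{-1}b\,h^\top PF.$$
This is injective in $h$, so $r(1)\ge n>mn/s$. Concavity now gives $r(t)>td/s$ for $0<t<s$. The same computation, together with analyticity and symmetry, shows that the derivative with respect to each column of $X$ is nonzero almost everywhere. ∎

For separated $J,J'$, let $t(J,J')$ be the number of elements of $J'$ at distance at least two from $J$. The number of ordered pairs of neighbors with $t(J,J')=t$ is
$$O(N^{s+t})\ \text{ if }t<s,\qquad O(MN^{2s-1})\ \text{ if }t=s. \tag{10}$$

**Lemma 4.** *Let $\mathcal C\subset\Omega$ be compact. Suppose that $\operatorname{rank}\partial_T\Psi\ge r_{|T|}$ on $\mathcal C$ for every $T$, with integers $r_0=0,r_1,\dots,r_s=d$. Let $E_J=\{V_J\in\mathcal C,\ \|\Psi(V_J)-\theta\|\le\varepsilon\}$. Under the truncated process, for separated $J,J'$,*
$$\mathbb P(E_J\cap E_{J'})\le c\,\varepsilon^{d+r_{t(J,J')}},$$
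*uniformly in $\theta$ and $0<\varepsilon\le1$. If the derivative with respect to each column of $X$ is nonzero on $\mathcal C$, the bound improves to $c\,\varepsilon^{d+1}$ when $t(J,J')=0$ and $J\ne J'$.*

*Proof.* Suppose that the derivative of $\Psi$ with respect to a group of coordinates has rank at least $r$ on $\mathcal C$. Near any point of $\mathcal C$, replacing $r$ suitable coordinates of the group by $r$ components of $\Psi$ is a diffeomorphism. Cover $\mathcal C$ by finitely many such neighborhoods. It follows that, when the coordinates outside the group are fixed, the slice of $\{V\in\mathcal C:\|\Psi(V)-\theta\|\le\varepsilon\}$ has measure at most $c\varepsilon^r$.

The distinct entries of $V_J$ and $V_{J'}$ have a uniformly bounded joint density. On $E_J\cap E_{J'}$ they lie in a fixed bounded set. Exactly $t=t(J,J')$ columns of $V_{J'}$ share no entry with $V_J$. Integration over these columns contributes $c\varepsilon^{r_t}$. Integration over the other entries absent from $V_J$ contributes a constant, and integration over $V_J$ contributes $c\varepsilon^d$.

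If $t=0$, the elements of $J$ and $J'$ are matched in pairs at distance at most one. If also $J\ne J'$, then after exchanging the two sets if necessary, there is $k\in J$ with $k+1\in J'$. The vector $\chi_{k+2}$ is a column of $X_{J'}$ and occurs nowhere else in the two matrices. Integrating over it first contributes the additional factor $c\varepsilon$. ∎

## IV. Algorithm Analysis

### A. Lower bounds

We first allow an arbitrary computation on the retained transitions. The argument adapts the counting principle behind sample compression [12], [13].

**Theorem 1.** *(i) Let $\psi$ be a Borel map from a Borel subset of $\mathbb R^{(\eta+n)\times s}$ to $\mathbb R^d$. There is a null set $\mathcal N_\psi$ such that, for every $\theta\notin\mathcal N_\psi$ and every admissible plant, there is a constant $c$ with*
$$\mathbb P(\|\psi(V_J)-\theta\|\le\varepsilon)\le c\,\varepsilon^d\qquad\text{for all }J\text{ and }\varepsilon>0. \tag{11}$$
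*Consequently, $\mathbb P(\min_J\|\psi(V_J)-\theta\|\le\varepsilon)\le cN^s\varepsilon^d$.*

*(ii) Consider a family of admissible plants with common bounds $\lambda,\Lambda$, whose optimal gains include a spectral-norm ball of radius $r$. For any $N$, any $\varepsilon>0$ and any Borel maps $\psi_J$, some plant in the family satisfies*
$$\mathbb P\Big(\min_J\|\psi_J(V_J)-K_*\|_2\le\varepsilon\Big)\le\binom Ns\Big(\frac\Lambda\lambda\Big)^{s(2n+m)/2}\Big(\frac\varepsilon r\Big)^{mn}. \tag{12}$$

*Proof.* Consider the images under $\psi$ of the countably many measures $\gamma_{\pi,\Lambda}$ with integer $\Lambda$. Outside one null set, all of them have a finite derivative. At such a point, each measure assigns mass at most $c\varepsilon^d$ to the ball of radius $\varepsilon$, for every $\varepsilon>0$. Since $\Lambda$ can be increased to an integer, (5) gives (11). A union bound completes (i).

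For (ii), let $\pi(J)$ be the pattern of $J$. By (5), the probability for a plant with optimal gain $K$ is at most
$$h(K)=(\Lambda/\lambda)^{s(2n+m)/2}\sum_J\gamma_{\pi(J),\Lambda}\{V:\|\psi_J(V)-K\|_2\le\varepsilon\}.$$
By Fubini's theorem, the average of $h$ over the given ball is at most the right-hand side of (12). At some point of the ball, $h$ is no larger than its average. ∎

By Lemma 2, the plants with $K_*\in\mathcal N_\psi$ form a null set. Part (ii) has the following consequence for the budget used in [1].

**Corollary 1.** *Let $m=n$, $s=2n$, $Q=R=\Sigma_e=\Sigma_w=I$, $\Sigma_\xi=0$ and $K_e=0$. Suppose that, for every plant with $B_*=I$ and $\|A_*\|_2\le1/2$, with probability at least $1/2$ some selection satisfies $\|K_J-K_*\|_2\le\varepsilon$. Then*
$$N\ge(c_1/\varepsilon)^{n/2}$$
*with an absolute constant $c_1>0$.*

*Proof.* Let $\|K\|_2\le1/4$. The map $P\mapsto I+K^\top K+K^\top P^{-1}K$ preserves the set $I\preceq P\preceq2I$, so it has a fixed point by Brouwer's theorem. With $F=P^{-1}K$, $B=I$ and $A=F+K$, the equations (1) hold, $F$ is Schur, and $\|A\|_2\le1/2$. Thus we may take $r=1/4$.

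The transfer matrix from $(w,e)$ to $z$ is block triangular, with identity diagonal blocks and off-diagonal block $(qI-A_*)^{-1}$ of norm at most two. It and its inverse have norm at most three, so we may take $\Lambda/\lambda=81$. Now (12) gives $\frac12\le\frac12N^{2n}(4\cdot81^3\varepsilon)^{n^2}$. ∎

### B. Attainable rates

The next theorem shows that the counting bound is attained.

**Theorem 2.** *Let $f:\mathcal S\to\mathbb R^d$ be analytic and a submersion at $S^\circ$, and let $\mathcal U\subset\mathcal S$ be a neighborhood of $S^\circ$. For every admissible plant there are $c,\varepsilon_0>0$ such that, whenever $\|\theta-f(S^\circ)\|\le\varepsilon_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathbb P\big(\text{no }J\text{ satisfies }S_J\in\mathcal U,\ \|f(S_J)-\theta\|\le\varepsilon\big)\le c\,\frac{\varepsilon^{-d/s}+\log N}{N}. \tag{13}$$

*Proof.* We may assume that $N$ is large and that $a=N\varepsilon^{d/s}\ge1$. By Lemma 1, it suffices to consider the truncated process.

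Take $V^\circ$ from Lemma 3(i). Let $\mathcal C$ be a closed ball around $V^\circ$ on which the rank inequalities persist and the model stays in $\mathcal U$. Let $W$ count the separated selections for which the event $E_J$ of Lemma 4 occurs.

The map $\Psi$ is a submersion at $V^\circ$, and the density of $V_J$ is bounded below on $\mathcal C$. Hence $\mathbb P(E_J)\ge c\varepsilon^d$ if $\varepsilon_0$ is small, and $\mathbb EW\ge ca^s$. Only neighbors contribute to the variance. Lemma 4 with $r_t=\lceil td/s\rceil$ and (10) give
$$\operatorname{Var}W\le c\sum_{t=0}^{s-1}a^{s+t}+c\,\frac MN\,a^{2s}.$$
By Chebyshev's inequality, $\mathbb P(W=0)\le c/a+cM/N$. ∎

**Corollary 2.** *For almost every admissible plant, the three errors*
$$\min_J\|K_J-K_*\|,\qquad\min_J\|\Theta_J-\Theta_*\|,\qquad\min_J\|S_J-S_*\|$$
*have exact order $N^{-s/d}$, with*
$$d=mn,\qquad d=mn+\tfrac12n(n+1),\qquad d=mn+n^2,$$
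*respectively. The upper bound $\varepsilon_N=O_P(N^{-s/(mn)})$ holds for every admissible plant.*

*Proof.* Suppose that $f$ is a submersion on $\mathcal S^\circ$. Preimages of null sets are then null. Theorems 1(i) and 2 show that $\min_J\|f(S_J)-f(S_*)\|$ has exact order $N^{-s/d}$ for almost every plant. This applies to $f=\kappa$ and to the identity. By Lemma 2, every gain equals $\kappa(S^\circ)$ for some $S^\circ\in\mathcal S^\circ$, which proves the last claim.

For the Q-function, take $f=(K,P)$. At fixed $K$,
$$dP-F^\top dP\,F=dF^\top PF+F^\top P\,dF.$$
The right-hand side ranges over all symmetric matrices because $PF$ is invertible. Hence $f$ is a submersion on $\mathcal S^\circ$.

The pair $(K,P)$ is a smooth function of $\Theta$, since $K=\Theta_{uu}^{-1}\Theta_{ux}$ and $P=\Theta_{xx}-K^\top\Theta_{uu}K$. Conversely, (6) gives
$$\Theta_{uu}=R+RK(P-Q-K^\top RK)^{-1}K^\top R,$$
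so $\Theta$ is a smooth function of $(K,P)$ on $\mathcal S^\circ$. The errors in $\Theta$ and in $(K,P)$ are therefore locally comparable. ∎

**Remark 1.** Exceptional plants exist. If $A_*=0$, then $K_*=0$ and $\|\kappa(S)\|\le c\|A\|$ near $S_*$. Theorem 2 with $f(S)=A$ gives $\varepsilon_N=O_P(N^{-s/n^2})$, which is faster when $m>n$.

**Remark 2.** The target gain in Theorem 2 is arbitrary. However small the noise, a long record therefore contains, with high probability, a selection whose output is close to any prescribed gain, including a destabilizing one. This is compatible with the robustness conditions in [1], which involve the inverse of the selected data matrix.

### C. Limit law

Poisson limits for rare events among tuples of independent samples go back to [14]. Here the overlap condition needed for such a limit follows from Lemma 3(ii), and the intensity follows from (9).

**Theorem 3.** *Let $d=mn$. For almost every admissible plant,*
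$$\rho=\int_{\mathcal F}g(K_*,F)\,dF$$
*is positive and finite, and the following holds. If $\mathcal D\subset\{D\in\mathbb R^{m\times n}:\|D\|\le b\}\times\mathbb R^{n\times n}$ is Borel and $b<\infty$, the number of selections with*
$$\big(N^{s/d}(K_J-K_*),\,F_J\big)\in\mathcal D \tag{14}$$
*converges in distribution to a Poisson variable with mean $\mu(\mathcal D)=\frac1{s!}\int_{\mathcal D}g(K_*,F)\,dD\,dF$. In particular, for $b\ge0$,*
$$\lim_{N\to\infty}\mathbb P\big(N^{s/(mn)}\varepsilon_N>b\big)=\exp\Big(-\frac{\rho\,\omega_{mn}}{s!}\,b^{mn}\Big). \tag{15}$$

*Proof.* We work with the truncated process and with $f=\kappa$.

*Step 1: The exceptional set.* Choose compact sets $\mathcal C_h$ increasing to $\Omega^\circ$. Let $\pi_0$ be the pattern without adjacent times. For integer $\Lambda$, let $\nu_{h,\Lambda}$ be the image under $\Psi$ of $\gamma_{\pi_0,\Lambda}$ restricted to $\Omega\setminus\mathcal C_h$.

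The derivatives $D\nu_{h,\Lambda}$ decrease in $h$, and their integrals tend to zero. Outside one null set of gains, they therefore tend to zero for every $\Lambda$. Assume that $K_*$ lies outside this set and outside $\mathcal N_\Psi$. Neither set depends on the plant, so by Lemma 2 this holds for almost every plant.

For separated $J$, the law of $V_J$ depends on neither $J$ nor $N$. By (5),
$$\delta_h:=\limsup_{\varepsilon\to0}\varepsilon^{-d}\,\mathbb P\big(V_J\notin\mathcal C_h,\ \|K_J-K_*\|\le\varepsilon\big)\longrightarrow0\quad\text{as }h\to\infty. \tag{16}$$

*Step 2: The mean.* There are $O(MN^{s-1})$ selections that are not separated. By (11), the expected number of them satisfying (14) is $O(M/N)$. For separated $J$, (9) shows that $N^s$ times the probability of (14) equals
$$\int_{\mathcal D}g(K_*+N^{-s/d}D,F)\,dD\,dF. \tag{17}$$
By (11), this quantity is bounded in $N$.

Choose compact sets $\mathcal F_h$ increasing to $\mathcal F$, such that $\mathcal F_h$ contains the closed-loop matrices arising from $\mathcal C_h$. By continuity of $g$, the part of (17) with $F\in\mathcal F_h$ converges to the corresponding integral of $g(K_*,F)$. By (16), the remaining part has upper limit at most $b^d\delta_h$. Letting $h\to\infty$ shows that (17) converges to $s!\,\mu(\mathcal D)$ and that this number is finite. In particular $\rho<\infty$, and $\rho>0$ because $g$ is positive.

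*Step 3: The distribution.* Let $W_h$ count the separated selections that satisfy (14) and $V_J\in\mathcal C_h$. Apply Lemma 4 on $\mathcal C_h$ with $\varepsilon=bN^{-s/d}$. By Lemma 3(ii), we may take $r_t>td/s$ for $0<t<s$. Together with (10), this bounds the quantities in (3) by
$$b_1=O(M/N),\qquad b_2=O\Big(N^{-s/d}+\sum_{t=1}^{s-1}N^{t-sr_t/d}+\frac MN\Big).$$
Both tend to zero. For fixed $h$, the distance between $W_h$ and a Poisson variable with mean $\mathbb EW_h$ therefore tends to zero.

The full count exceeds $W_h$ by a nonnegative variable of mean at most $b^d\delta_h+o(1)$. By Step 2, the mean of the full count tends to $\mu(\mathcal D)$. Letting $N\to\infty$ and then $h\to\infty$ proves the Poisson limit. Formula (15) is the limiting probability of a zero count for $\mathcal D=\{\|D\|\le b\}\times\mathbb R^{n\times n}$. ∎

The best selection thus draws on the whole $n^2$-dimensional family of models with optimal gain $K_*$. As the next result shows, its Q-function does not converge to the true one.

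**Corollary 3.** *For almost every admissible plant, every sequence of selections $\hat J$ with $\|K_{\hat J}-K_*\|=O_P(N^{-s/(mn)})$ satisfies*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P\big(\|\Theta_{\hat J}-\Theta_*\|\le\delta\big)=0.$$

*Proof.* If $\|\Theta_J-\Theta_*\|\le\delta$ and $\delta$ is small, then $(K_J,P_J)$ is within $c\delta$ of $(K_*,P_*)$. By (1), $F_J$ is then bounded and belongs to
$$\mathcal G_\delta=\{F:\|F^\top P_*F-F_*^\top P_*F_*\|\le c\delta\}.$$
By Theorem 3, the upper limit in the statement is at most
$$\limsup_{N\to\infty}\mathbb P\big(N^{s/(mn)}\|K_{\hat J}-K_*\|>b\big)+\mu\big(\{\|D\|\le b\}\times\mathcal G_\delta\big).$$
The sets $\mathcal G_\delta$ decrease to a null set, and $\rho<\infty$. Let $\delta\to0$ and then $b\to\infty$. ∎

## V. A Data-Based Selection Rule

The minimizer that defines $\varepsilon_N$ depends on the unknown $K_*$. We now replace $K_*$ by a preliminary estimate, obtained by the classical instrumental-variable method [15].

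---
**Algorithm 2: Data-Based Selection**

1. Recover $e_k=u_k+K_e\chi_k$, and put $\iota_k=[e_k^\top\ \cdots\ e_{k-n}^\top]^\top$.
2. Compute $\tilde Z=\sum_{k=n}^{N-1}z_k\iota_k^\top$ and $\tilde X=\sum_{k=n}^{N-1}\chi_{k+1}\iota_k^\top$.
3. Set $\tilde K=\kappa(\tilde X\tilde Z^\dagger)$, or $\tilde K=0$ if this model is not stabilizable.
4. Return a selection $\hat J$ that minimizes $\|K_J-\tilde K\|$.
---

**Theorem 4.** *The following statements hold.*

*(i) For every admissible plant, $\|K_{\hat J}-K_*\|=O_P(N^{-\min\{1/2,\,s/(mn)\}})$.*

*(ii) If $2s>mn$, then $\|K_{\hat J}-\tilde K\|=o_P(N^{-1/2})$ for every admissible plant. This remains true if any other estimator with error $O_P(N^{-1/2})$ is used as $\tilde K$.*

*(iii) If $2s<mn$, then $N^{s/(mn)}\|K_{\hat J}-K_*\|$ has the limit law (15) for almost every admissible plant.*

*(iv) No estimator based on the record has error $o_P(N^{-1/2})$ on a set of admissible plants of positive measure.*

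*Proof.* The residual $\chi_{k+1}-S_*z_k=\xi_k+w_{k+1}-A_*w_k$ is independent of $\iota_k$. Moreover,
$$\mathbb E[z_k\iota_k^\top]=\begin{bmatrix}I&0\\-K_e&I\end{bmatrix}\begin{bmatrix}0&B_*&\cdots&A_e^{n-1}B_*\\I&0&\cdots&0\end{bmatrix}(I\otimes\Sigma_e)$$
has full row rank by controllability. Sample covariances of a stationary Gaussian process with summable covariances have variance $O(1/N)$. Hence $\tilde X\tilde Z^\dagger-S_*$ and $\tilde K-K_*$ are $O_P(N^{-1/2})$.

The triangle inequality gives
$$\varepsilon_N\le\|K_{\hat J}-K_*\|\le\varepsilon_N+2\|\tilde K-K_*\|.$$
Statements (i) and (iii) now follow from Corollary 2 and Theorem 3.

For (ii), fix $b,\delta>0$ and a finite $\delta$-net $\{D_j\}$ of the ball $\|D\|\le b$. Apply (13) with $f=\kappa$, $\theta=K_*+D_j/\sqrt N$ and $\varepsilon=\delta/\sqrt N$. The bound tends to zero because $mn<2s$. With probability tending to one, every matrix within $b/\sqrt N$ of $K_*$ is therefore within $2\delta/\sqrt N$ of some $K_J$. Since $b$ and $\delta$ are arbitrary, (ii) follows.

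Statement (iv) follows from Le Cam's two-point argument, which we include for completeness. Suppose that $\mathbb E_S\min\{1,\sqrt N\|\hat K-\kappa(S)\|\}\to0$ on a set of plants of positive measure. By Egorov's theorem, the convergence is uniform on a compact set $\mathcal A$ of positive measure. By Lemma 2, we may take $\mathcal A$ inside a small closed ball of admissible plants on which
$$\|\kappa(S+\tau H)-\kappa(S)\|\ge c|\tau|$$
for a fixed direction $H$. On this ball the spectral density is Lipschitz in $S$ and uniformly positive definite.

For fixed $\tau>0$ and large $N$, the set $\mathcal A$ contains two plants that differ by $\tau H/\sqrt N$, because translation is continuous in $L^1$. If $\tau$ is small, Lemma 1(ii) bounds the total variation distance of their records by $1/2$. Their gains differ by at least $c\tau/\sqrt N$, so $\hat K$ distinguishes them with error probabilities tending to zero. This is a contradiction. ∎

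Combining Corollary 2 and Theorem 4 answers the question posed in the introduction.

**Corollary 4.** *Up to null sets of admissible plants, the optimal rate of Algorithm 1 over all data-based selection rules is $N^{-\min\{1/2,\,s/(mn)\}}$. The smallest budget that permits the rate $N^{-1/2}$ is*
$$s=\max\{n+m,\ \lceil mn/2\rceil\}.$$
*In particular, the budget $s=n+m$ of [1] permits this rate if and only if $(n-2)(m-2)\le4$.*

## VI. Comparison with Existing Results

Table I lists the exponents $\alpha$ of the rates $N^{-\alpha}$ for the budget used in [1].

*Table I. Exponents for $s=n+m$ and almost every admissible plant.*

| $(n,m)$ | Best model | Best Q-function | Best gain | Gain, optimal data-based rule |
|---|---|---|---|---|
| $(1,1)$ | $1$ | $1$ | $2$ | $1/2$ |
| $(5,2)$ | $1/5$ | $7/25$ | $7/10$ | $1/2$ |
| $(4,4)$ | $1/4$ | $4/13$ | $1/2$ | $1/2$ |
| $(10,10)$ | $1/10$ | $4/31$ | $1/5$ | $1/5$ |

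The model exponent is $1/n$. For $n=1$ it agrees with the result for elemental fits in [2]. For $n\ge3$, however, even the best elemental model misses the rate $N^{-1/2}$.

Perturbation bounds for certainty equivalence, such as those in [16], control the gain error through the model error. Here they can give only the rate $N^{-1/n}$. The additional factor $N^{-1/m}$ comes from incorrect models that have nearly the correct gain.

The noisy experiments in [1] use $(n,m)=(5,2)$. For these dimensions, and for every $n$ when $m\le2$, Theorem 4(ii) shows that keeping $n+m$ transitions causes no unavoidable first-order loss under (4). For $n=m=10$, in contrast, the record length must grow as $\varepsilon^{-5}$ instead of $\varepsilon^{-2}$.

The lower bounds concern outputs computed from the retained, unweighted transitions. They do not apply to data-dependent real weights as in [5], or to the linear combinations in Step 2 of Algorithm 2. Those combinations attain the rate $N^{-1/2}$ in every dimension, with a number of operations linear in $N$. Step 4 examines $\binom Ns$ selections, and its purpose is to show that the lower bounds are exact.

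## VII. Conclusion

For stationary Gaussian data and almost every admissible plant, we determined the best accuracy that the selection step of off-policy Q-learning allows, together with its limit law. With $n+m$ retained transitions, the usual statistical rate is attainable exactly when $1/n+1/m\ge1/2$. Beyond this threshold no selection attains it, but keeping $\lceil mn/2\rceil$ transitions or combining the transitions linearly does. We have not treated non-Gaussian noise, and we do not know whether a selection rule running in nearly linear time can reach the optimal rates.
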